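# On the Spurious Minimizers of NEAR-DGD: An $n^{2/3}$ Consensus Threshold for Identical Quartic Double Wells on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** NEAR-DGD performs $t$ consensus rounds per gradient step. Iakovidou and Wei analyzed it on nonconvex problems through a Lyapunov function whose minimizers approach second order stationary points of the objective as $t\to\infty$. We determine how large $t$ must be for the type of problem on which they tested the method: quartic double wells on a ring of $n$ nodes, with fixed positive definite weights and a fixed small steplength. Suppose that the quadratic coefficients of the local costs differ by a fraction at most $\epsilon\le 1/3$. In the worst case over these coefficients, order $\max\{n^{2/3},\,n^2/\log^2(1/\epsilon)\}$ rounds are necessary and sufficient for all nodes to settle almost surely in the same well. For constant $\epsilon>0$, the order $n^2$ required by the spectral bounds therefore cannot be improved. For identical costs it improves to $n^{2/3}$, which is below the diameter of the ring, and no further. Below the threshold, an open set of initial points leads to limits whose average lies near the strict saddle of the objective.

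## I. Introduction

We study networks of $n$ nodes that cooperate to solve

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x),\tag{1}$$

where only node $i$ knows the smooth, nonconvex function $f_i$. Distributed Gradient Descent (DGD) [3] combines each local gradient step with one round of averaging by a consensus matrix $W$. NEAR-DGD$^t$ [2] performs $t$ rounds between gradient steps. The choice of the number of rounds under a budget was studied recently in [7].

With a constant steplength, both methods descend a Lyapunov function of all the local variables [4], [1]. Using the results of [6], Daneshmand, Scutari and Kungurtsev [5] showed that randomly initialized DGD avoids the strict saddles of its Lyapunov function. Iakovidou and Wei [1] proved the same for NEAR-DGD$^t$ and its Lyapunov function $\mathcal L_t$. They also bounded the disagreement and the gradient of $f$ at the limit by multiples of $\beta^t$, where $\beta$ is the second largest eigenvalue of $W$. Their experiment uses quartic double wells on a ring.

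On a ring $1-\beta$ has order $n^{-2}$, so these bounds become informative only when $t$ has order $n^2$. For smaller $t$, the function $\mathcal L_t$ could have *spurious* local minimizers, at which different nodes occupy different wells. We ask for which $t$ this happens.

The closest earlier results come from lattice dynamics. Weakly coupled bistable sites have stable nonconstant equilibria [8]. Berglund, Fernandez and Gentz [9] studied identical quartic wells on a ring with nearest neighbor coupling, whose energy is the Lyapunov function of DGD. They showed that it has only two local minimizers when the coupling is any fixed positive multiple of $n^2$ and $n$ is large. The coupling at which further minimizers appear is thus $o(n^2)$, but it is not located there. In the continuum, stable patterns on convex domains are excluded by testing the linearization against spatial derivatives of the solution [10], [11].

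On a lattice, the interface between two wells can be held in place by the Peierls–Nabarro barrier. Hassani, Macris and Urbanke [12] estimated this barrier for wide coupling kernels by a partly heuristic use of Poisson summation. Exponentially small upper bounds are known for related models [13]. Lower bounds are more delicate, since the barrier vanishes for special discretizations and nonlinearities [14], [15]. For nearest neighbor coupling they are related to the splitting of separatrices of a planar map [16]. The equilibria of NEAR-DGD$^t$ instead solve a recurrence of order $2t$, and we need estimates that are uniform in $t$.

### A. Contributions

We take $f_i(s)=s^4/4-q_is^2/2$ with $q_i\in[1-\epsilon,1]$ and $0\le\epsilon\le1/3$. The ring has a fixed edge weight $w<1/4$, the steplength $\alpha\le1/3$ is fixed, and the initial point lies in $[-1,1]^n$. Let

$$\tau=\max\Big\{n^{2/3},\ \frac{n^2}{\log^2(1/\epsilon)}\Big\},\tag{2}$$

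with $\tau=n^{2/3}$ when $\epsilon=0$. We prove the following, with constants $c,C$ that depend only on $\alpha$ and $w$.

1. If $t\ge C\tau$, then $\mathcal L_t$ has exactly two local minimizers, and all its other critical points are strict saddles. From almost every initial point, all nodes end within $\epsilon$ of the same global minimizer of $f$.
2. If $t\le c\tau$, then $\mathcal L_t$ has spurious local minimizers for some admissible $q$. From an open set of initial points, the average of the limit lies in $[-0.2,0.2]$, where $f$ is strongly concave.

For identical costs, convergence is therefore exact with $t=O(n^{2/3})$, although $\beta^t\to1$ in this regime. Heterogeneity as small as $1/n$ raises the threshold to order $n^2/\log^2n$.

The exponent $2/3$ comes from two competing effects. Interfaces have width of order $\sqrt t$, so two of them at distance of order $n$ attract with strength $e^{-\Theta(n/\sqrt t)}$. The lattice holds each one in place with strength $e^{-\Theta(t)}$. The main step is the lower bound on this last quantity, for every $t\ge1$. We obtain it from a cone of binomial mixtures that the NEAR-DGD iteration preserves.

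Like the second order guarantee in [1], our results concern almost sure limits. They do not bound the number of iterations.

### B. Notation

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $w$ and may change between occurrences. Constants with subscripts stay fixed. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones, $\bar x$ for the average of the entries of $x$, and $\rho(A)$ for the spectral radius of $A$. Products, inequalities and scalar functions act on vectors entrywise. An *arc* is a set of consecutive nodes. Finally,

$$\Lambda=\min\{t,\log(1/\epsilon)\}\ge1,$$

with $\Lambda=t$ when $\epsilon=0$.

### C. Organization

Section II states the assumptions and the method. Section III proves the upper bound and then the lower bound. Section IV relates them to the test problem of [1], and Section V concludes.

## II. The NEAR-DGD Method

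The next two assumptions hold throughout.

**Assumption II.1. (Ring network)** The nodes are indexed by $\mathbb Z_n$ with $n\ge3$, and $(Wx)_i=(1-2w)x_i+w(x_{i-1}+x_{i+1})$ with $0<w<1/4$.

**Assumption II.2. (Double wells)** For $|s|\le1.1$ we have $f_i(s)=s^4/4-q_is^2/2$, where $q_i\in[1-\epsilon,1]$ and $\epsilon\in[0,1/3]$. Beyond $\pm1.1$, $f_i$ is continued by its second order Taylor polynomial. The steplength satisfies $0<\alpha\le1/3$.

Iterates started in $[-1,1]^n$ stay there and never meet the continuation. Its purpose is to make $f_i$ a coercive, semialgebraic $\mathcal C^2$ function whose derivative is $L$-Lipschitz with $L<3$. The standing assumptions of [1] then hold, and $\alpha<1/L$.

### A. The iteration

Let $K=W^t$, $g_i(s)=s-\alpha f_i'(s)$ and $\mathbf g(x)=(g_i(x_i))_i$. From an initial point $y_0$, NEAR-DGD$^t$ computes $x_k=Ky_k$ and $y_{k+1}=\mathbf g(x_k)$. Hence

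$$x_{k+1}=T(x_k),\qquad T(x):=K\mathbf g(x).$$

Let $g$ be the polynomial $g(s)=s+\alpha s(1-s^2)$. Then $g_i(s)=g(s)-\alpha(1-q_i)s$ for $|s|\le1.1$. We have $0<g_i'\le4/3$ everywhere and $g_i'\ge2/9$ on $[-1,1]$. The map $T$ is odd, preserves the entrywise order, and maps $[-1,1]^n$ into itself. Since $g_i(s)<s$ for $s>1$, all its fixed points lie in $[-1,1]^n$.

Let $S_t$ be a sum of $t$ independent steps equal to $1,0,-1$ with probabilities $w,1-2w,w$. Then $(Kx)_i=\mathbb E\,x_{i+S_t}$, which also defines $K$ on sequences indexed by $\mathbb Z$. The Fourier symbol of $W$ is $\lambda(\xi)=1-4w\sin^2(\xi/2)$, and $0<\lambda(\xi)\le e^{-c\xi^2}$ on $[-\pi,\pi]$. Hoeffding's inequality and the local central limit theorem give, for all $t\ge1$,

$$\mathbb P(|S_t|\ge s)\le2e^{-s^2/(2t)}\quad(s\ge0),\qquad \mathbb P(S_t=j)\ge c/\sqrt t\quad(|j|\le\sqrt t).\tag{3}$$

## III. Convergence Analysis

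The Lyapunov function of [1] is

$$\mathcal L_t(y)=\sum_if_i\big((Ky)_i\big)+\frac1{2\alpha}\langle y,(K-K^2)y\rangle .$$

With $x=Ky$ and $G=\operatorname{diag}(g_i'(x_i))$, its gradient is $(x-T(x))/\alpha$ and its Hessian is $(K-KGK)/\alpha$. Critical points $y$ thus correspond to fixed points $x$ of $T$. We call $x$ a minimizer or a saddle when $y$ is one.

The Hessian is congruent to $I-K^{1/2}GK^{1/2}$. A fixed point is therefore a strict saddle if $\rho(KG)>1$, and a strict local minimizer if $\rho(KG)<1$.

We use three results of [1], namely Lemma III.2 and Theorems III.8 and III.12 there. Under our assumptions they state the following.

- **(F1)** $\mathcal L_t(y_{k+1})<\mathcal L_t(y_k)$ unless $y_{k+1}=y_k$.
- **(F2)** From every initial point, $y_k$ converges to a critical point of $\mathcal L_t$.
- **(F3)** If every critical point is a local minimizer or a strict saddle, then the limit is a local minimizer for almost every $y_0$.

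We first identify the desirable limits.

**Lemma III.1. (Fixed points of one sign)** The map $T$ is a contraction of $[2/3,1]^n$ into itself, with factor $1-\alpha/3$. Its fixed point $x^\star$ in this box lies in $[\sqrt{1-\epsilon},1]^n$ and is a strict local minimizer. No other fixed point has all entries positive.

*Proof.* We have $g_i(s)>s$ for $0<s<\sqrt{1-\epsilon}$, and $g_i'\le1-\alpha/3$ on $[2/3,1]$. This gives invariance, contraction, and $\rho(KG)<1$ at $x^\star$. If a positive fixed point has smallest entry $s$, then $s\ge\min_ig_i(s)$. Hence $s\ge\sqrt{1-\epsilon}>2/3$, and the point is $x^\star$. ∎

The global minimizers of $f$ are $\pm\sqrt{\bar q}$, so every entry of $x^\star$ is within $\epsilon$ of the positive one. When $\epsilon=0$ we have $x^\star=\mathbf 1$.

### A. Convergence to a common well

In this subsection, let $d=\lfloor\sqrt t\rfloor$ and $N=\lceil n/d\rceil$, so that $n/\sqrt t\le N\le1+2n/\sqrt t$. We expand vectors as $x_j=\sum_\xi\hat x(\xi)e^{\mathrm ij\xi}$, where $\xi$ runs over the multiples of $2\pi/n$ in $(-\pi,\pi]$. Comparison with a Gaussian integral gives

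$$\sum_{\xi\ne0}\lambda(\xi)^t\le\frac{Cn}{\sqrt t},\qquad\sum_\xi\big(1+\sqrt t\,|\xi|\big)\lambda(\xi)^{t/2}\le CN.\tag{4}$$

The argument is a quantitative lattice version of the idea in [10], [11]. The first lemma says that a stable linearization cannot nearly fix a vector that changes sign.

**Lemma III.2. (Gap for vectors of mean zero)** Let $x\in[-1,1]^n$ and $A=KG$. If $\rho(A)\le1$, then $\|v\|\le e^{CN}\|v-Av\|$ for every $v$ with $\bar v=0$.

*Proof.* We first bound the entries of $A^N$. Let $\nu$ be the uniform distribution on the integers in $[-d,d]$. By (3), the law of $S_t$ is at least $c\nu$. For an integer $a\ge d$, the convolution of $\nu$ with the indicator of $[-a,a]$ is at least $1/4$ on $[-a-\lceil d/2\rceil,\,a+\lceil d/2\rceil]$. By induction,

$$\mathbb P(S_{Nt}=j)\ge\frac{(c/4)^N}{2d+1}$$

on an interval of at least $Nd\ge n$ integers. This interval meets each residue class modulo $n$ at least $\lfloor Nd/n\rfloor\ge d/(2n)$ times. Thus $(K^N)_{ij}\ge e^{-CN}/n$. Also $(K^N)_{ij}\le CN/n$ by (4). Since $\frac29K\le A\le\frac43K$ entrywise,

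$$\gamma/n\le(A^N)_{ij}\le1/(\gamma n),\qquad\gamma=e^{-CN}.$$

The Perron eigenvector $\varphi>0$ of $A$ therefore satisfies $\max\varphi\le\gamma^{-2}\min\varphi$. The matrix $P_{ij}=(A^N)_{ij}\varphi_j/\varphi_i$ has entries at least $\gamma^3/n$, and all its row sums equal $\rho(A)^N\le1$. Writing $\operatorname{osc}z=\max z-\min z$, we obtain $\operatorname{osc}(Pz)\le(1-\gamma^3)\operatorname{osc}z$.

Take $z=v/\varphi$. Since $\min z\le0\le\max z$,

$$\|z\|\le\operatorname{osc}z\le\gamma^{-3}\operatorname{osc}(z-Pz)\le2\gamma^{-3}\|z-Pz\|.$$

It follows that $\|v\|\le2\gamma^{-5}\|v-A^Nv\|\le2\gamma^{-5}N(4/3)^N\|v-Av\|$. ∎

The second lemma supplies such a vector, the derivative of a fixed point along the ring.

**Lemma III.3. (Approximate translation mode)** Let $x$ be a fixed point and $A=KG$. There is a vector $v$ with $\bar v=0$ such that

$$\sqrt t\,\|v-Av\|\le CN^4e^{-c\Lambda},\qquad\|x-\bar x\mathbf 1\|\le n\|v\|+CNe^{-c\Lambda}.$$

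*Proof.* Since $\|\mathbf g(x)\|\le1$, we have $|\hat x(\xi)|\le\lambda(\xi)^t$. Let $\tilde x$ be the part of $x$ with frequencies $|\xi|<\pi/3$. Let $D$ multiply the coefficient at $\xi$ by $\mathrm i\xi$ if $|\xi|<\pi$, and by $0$ if $\xi=\pi$. Put $v=D\tilde x$. By (4),

$$\|\tilde x\|+\sqrt t\,\|v\|\le CN,\qquad\|x-\tilde x\|+\sqrt t\,\|D(x-\tilde x)\|\le CNe^{-ct},$$

and $\sqrt t\,\|DKz\|\le CN\|z\|$ for every $z$.

A sum of three frequencies of $\tilde x$ stays in $(-\pi,\pi)$. As $g$ is cubic, the chain rule $Dg(\tilde x)=g'(\tilde x)v$ holds exactly. Applying $D$ to $x=K\mathbf g(x)$ gives

$$v-Av=D(\tilde x-x)+K\big(g'(\tilde x)v-Gv\big)+DK\big(\mathbf g(x)-g(\tilde x)\big).$$

Both $|g'(\tilde x_i)-g_i'(x_i)|$ and $|g(\tilde x_i)-g_i(x_i)|$ are at most $CN^3e^{-ct}+\epsilon\le CN^3e^{-c\Lambda}$. This proves the first estimate.

For the second, the Cauchy–Schwarz inequality and Parseval's identity give

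$$\|\tilde x-\bar x\mathbf 1\|\le\sum_{\xi\ne0}\frac{|\hat v(\xi)|}{|\xi|}\le n\|v\|.\qquad∎$$

Combining the two lemmas yields the upper bound.

**Theorem III.4. (No spurious minimizers)** There is $c_0\in(0,1]$, depending only on $\alpha$ and $w$, with the following property. If $n\le c_0\sqrt t\,\Lambda$, then for every $q\in[1-\epsilon,1]^n$, all fixed points other than $\pm x^\star$ are strict saddles. Consequently, $x_k$ converges to $x^\star$ or to $-x^\star$ for almost every $y_0$.

*Proof.* Let $x$ be a fixed point with $\rho(KG)\le1$. Lemmas III.2 and III.3 give

$$\|x-\bar x\mathbf 1\|\le e^{C_1N-c_1\Lambda}.$$

We have $N\le1+2c_0\Lambda$. For $c_0\le c_1/(4C_1)$, the right side is at most $e^{C_1-c_1\Lambda/2}$. This is at most $1/8$ when $\Lambda$ exceeds a constant $\Lambda_0$. When $\Lambda\le\Lambda_0$, we use (4) directly:

$$\|x-\bar x\mathbf 1\|\le\sum_{\xi\neq0}\lambda(\xi)^t\le Cc_0\Lambda_0\le1/8,$$

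after decreasing $c_0$ if necessary.

If $|\bar x|\le1/8$, then $\|x\|\le1/4$ and every $g_i'(x_i)$ exceeds $1$. All row sums of $KG$ then exceed $1$, contradicting $\rho(KG)\le1$. So the entries of $x$ are all positive or all negative, and $x=\pm x^\star$ by Lemma III.1. The last claim follows from (F2) and (F3). ∎

### B. Convergence to spurious limits

For the lower bound we first study a single interface on $\mathbb Z$ with identical costs. We show that the interface centered at a node is unstable. A small push moves it away from that node, and monotonicity then prevents it from returning.

We work with functions on either of the lattices $\mathbb Z$ and $\mathbb Z+\frac12$. The operators

$$\mu h(s)=\tfrac12\big(h(s+\tfrac12)+h(s-\tfrac12)\big),\qquad\partial h(s)=h(s+\tfrac12)-h(s-\tfrac12)$$

commute and exchange the two lattices. They satisfy $\mu^2=I+\frac14\partial^2$ and $W=(1-4w)I+4w\mu^2$. For an integer $m\ge0$, let

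$$B_m(s)=2^{-m}\binom{m}{m/2+s},\qquad s\in\mathbb Z+m/2.$$

This is a probability distribution with variance $m/4$, and $B_m\le C/\sqrt{m+1}$. A direct computation gives

$$\mu B_m=B_{m+1},\qquad\partial B_m(s)=-\frac{4s}{m+1}B_{m+1}(s).\tag{5}$$

**Definition 1. (Fronts)** On either lattice, $\mathcal B$ is the cone of finite-valued functions $\sum_ma_mB_m$, where $a_m\ge0$ and $m$ has the parity that matches the lattice. A *front* is an odd function $u$ with $u(+\infty)=1$ and $\partial u\in\mathcal B$. We then write $\partial u=2\sum_mp_mB_m$, where $p_m\ge0$ and $\sum_mp_m=1$.

The next lemma rests on a lattice analogue of the fact that $1-\operatorname{erf}^2$ is a mixture of centered Gaussians, which follows from Craig's polar coordinate method [17].

**Lemma III.5. (Invariant cone)** If $u$ is a front, then so are $Ku$ and $g(u)$.

*Proof.* By (5), $\mu$ preserves $\mathcal B$ and maps fronts to fronts. The same holds for $W$, since $w<1/4$, and hence for $K$.

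The cone $\mathcal B$ is closed under products. Indeed, for $a,b\ge0$ and $s$ in the same lattice, Vandermonde's identity gives

$$\binom{2a}{a+s}\binom{2b}{b+s}=\frac{(2a)!\,(2b)!}{(a+b)!}\sum_k\frac{1}{(2k)!\,(a-k)!\,(b-k)!}\binom{2k}{k+s}.$$

Here $k$ runs over the points of that lattice in $[0,\min(a,b)]$. After clearing factorials, this is $\sum_k\binom{a+s}{a-k}\binom{b-s}{k-s}=\binom{a+b}{a-s}$.

Next, every front is $s$ times an element of $\mathcal B$. The functions $\mu^{2k}u$ are odd and have increments $O(k^{-1/2})$, so they tend to zero pointwise. Telescoping and (5) give

$$u(s)=-\frac14\sum_{k\ge0}\partial\mu^{2k}\partial u(s)=s\sum_{k,m}\frac{2p_m}{m+2k+1}B_{m+2k+1}(s).$$

The last series converges at every $s$, including $s=0$.

Apply this to the front $\mu u$ and use closure under products. For some $a_m\ge0$,

$$\partial(u^2)=2(\mu u)(\partial u)=s\sum_ma_mB_m=-\sum_{m\ge1}\frac{ma_m}4\,\partial B_{m-1}.$$

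All terms are nonnegative for $s>0$. Summing to $+\infty$ and using evenness, we find $1-u^2=\sum_{m\ge1}\frac{ma_m}{4}B_{m-1}$. Thus $1-u^2\in\mathcal B$ for every front $u$.

Finally, $\partial(u^3)=\big(\mu(u^2)+2(\mu u)^2\big)\partial u$, so

$$\partial g(u)=\Big[1-2\alpha+\alpha\,\mu(1-u^2)+2\alpha\big(1-(\mu u)^2\big)\Big]\partial u\ \in\ \mathcal B.$$

Since $g(u)$ is odd and tends to $1$, it is a front. ∎

**Lemma III.6. (Standing front)** For every $t\ge1$ there is a front $u$ on $\mathbb Z$ with $u=Kg(u)$ and

$$\tanh(cj/\sqrt t)\le u_j\le1\quad(j\ge0),\qquad\sum_mmp_m\le Ct.$$

*Proof.* Order the odd sequences on $\mathbb Z$ by their entries at $j\ge1$, and denote this order by $\succeq$. It is preserved by $W$, and by $g$ on sequences with values in $[-1,1]$.

Let $\zeta=\tanh-\tanh^3$. For $0<\kappa\le1$, put $\underline u_j=\tanh(\kappa j)$ and $z_j=\zeta(\kappa j)$, so that $g(\underline u)=\underline u+\alpha z$. We have $\tanh''=-2\zeta$ and $\zeta''=(12\tanh^2-8)\zeta$. Moreover, $0\le\zeta(s)\le Cz_j$ when $j\ge1$ and $|s-\kappa j|\le\kappa$. By Taylor's formula, both $|W\underline u-\underline u|$ and $|Wz-z|$ are at most $\omega z$ on $j\ge1$, where $\omega=C\kappa^2$. Therefore

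$$Kg(\underline u)-\underline u=\sum_{l<t}W^l(W-I)\underline u+\alpha W^tz\succeq\big[\alpha(1-\omega)^t-t\omega(1+\omega)^t\big]z\succeq0,$$

provided that $\kappa=c/\sqrt t$ with $c$ small.

The sequence $u^{(0)}_j=\operatorname{sign}j$ is a front, since $\partial u^{(0)}=2B_1$. By Lemma III.5, so are the iterates $u^{(k+1)}=Kg(u^{(k)})$. They decrease in the order $\succeq$ and stay above $\underline u$. Hence they converge pointwise to a fixed point $u\succeq\underline u$.

Summation by parts bounds their weights:

$$\tfrac12\sum_mmp^{(k)}_m=\sum_ss^2\,\partial u^{(k)}(s)=\tfrac12+4\sum_{j\ge1}j\big(1-u^{(k)}_j\big)\le Ct.$$

The distributions $p^{(k)}$ are thus tight. Any subsequential limit $p$ represents $\partial u$ and obeys the same bound. ∎

From now on $u$ is this front, $G=\operatorname{diag}(g'(u_j))$, and $A=KG$, all on $\mathbb Z$. The next lemma is the central estimate.

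**Lemma III.7. (Instability of the standing front)** For every $t\ge1$, the operator $G^{1/2}KG^{1/2}$ on $\ell^2(\mathbb Z)$ has norm at least $1+e^{-Ct}$.

*Proof.* *Step 1: interpolation.* Only odd $m$ occur in $\partial u$. Define

$$F(\xi)=\xi\cot(\xi/2)\sum_mp_m\cos^{m-1}(\xi/2)\quad(|\xi|\le\pi),$$

and $F=0$ elsewhere. This function is even, nonnegative, and nonincreasing on $[0,\infty)$, with $F(0)=2$ and $F(\pi)=0$. It is $\mathcal C^2$ on $[-\pi,\pi]$ because $\sum_mmp_m<\infty$. By Jensen's inequality,

$$F(2\pi/3)\ge\sum_mp_m2^{-m}\ge2^{-Ct}.\tag{6}$$

For real $s$, let

$$U(s)=\frac1\pi\int_0^\pi\frac{F(\eta)}\eta\sin(s\eta)\,d\eta,\qquad h=1-U^2.\tag{7}$$

For $s\in\mathbb Z+m/2$ we have $B_m(s)=\frac1\pi\int_0^\pi\cos^m(\eta/2)\cos(s\eta)\,d\eta$. Hence $\partial U=\partial u$ on $\mathbb Z+\frac12$, and $U(j)=u_j$ for all integers $j$.

In this proof $\hat\phi(\xi)=\int\phi(s)e^{-\mathrm is\xi}ds$, so that $\widehat{U'}=F$. Two integrations by parts show that $U'$ and $U''$ are $O(s^{-2})$. Consequently $U$ is bounded and $h=O(1/|s|)$. The constants in these decay estimates may depend on $t$; they serve only to justify convergence.

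*Step 2: positivity of $\hat h$.* Insert (7) for the factor $U$ in $h'=-2UU'$. Fubini's theorem applies because $|\sin s\eta|\le|s\eta|^{1/2}$. We obtain

$$\hat h(\xi)=\frac1{\pi\xi}\int_0^\pi\frac{F(\eta)}\eta\big[F(\xi-\eta)-F(\xi+\eta)\big]d\eta,\qquad\xi>0.$$

The bracket is nonnegative, since $|\xi-\eta|\le\xi+\eta$. So $\hat h$ is even, nonnegative, and supported in $[-2\pi,2\pi]$.

For $|\xi-\pi|\le\pi/6$ and $\eta\in[\pi/2,2\pi/3]$, we have $|\xi-\eta|\le2\pi/3$ and $\xi+\eta>\pi$. Hence $\hat h(\xi)\ge cF(2\pi/3)^2$ for these $\xi$. With (6), this gives

$$\widehat{h^2}(2\pi)=\frac1{2\pi}\int\hat h(\xi)\hat h(2\pi-\xi)\,d\xi\ge e^{-Ct}.\tag{8}$$

*Step 3: Poisson summation.* If $\phi$ is continuous and $O(s^{-2})$, and $\hat\phi$ has compact support, then $\sum_j\phi(j)=\sum_k\hat\phi(2\pi k)$.

Let $Y$ be a linear combination of translates of $U$ with absolutely summable coefficients. By (7), the transform of $(U'Y)'$ is supported in $[-2\pi,2\pi]$. It is continuous, so it vanishes at $\pm2\pi$, and it also vanishes at $0$. Thus

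$$\sum_j(U'Y)'(j)=0.\tag{9}$$

Since $\lambda>0$, the operator $K^{-1}$ is convolution with a summable sequence. Take $Y=K^{-1}U$ and $v_j=U'(j)$. On $\mathbb Z$ we have $Y=g(u)$ and $Y'=K^{-1}v$. By (9), $\langle v,K^{-1}v\rangle=-\sum_jU''(j)g(u_j)$. Therefore

$$\langle v,Gv\rangle-\langle v,K^{-1}v\rangle=\sum_j\big(U'g(U)\big)'(j).$$

Now $U'g(U)=U'U-\frac\alpha4(h^2)'$. The first term contributes nothing, by (9) with $Y=U$. The function $\widehat{h^2}$ is continuous and supported in $[-4\pi,4\pi]$, so Poisson summation and (8) give

$$\langle v,Gv\rangle-\langle v,K^{-1}v\rangle=-\frac\alpha4\sum_j(h^2)''(j)=2\pi^2\alpha\,\widehat{h^2}(2\pi)\ge e^{-Ct}.$$

By Parseval's identity, $\langle v,Gv\rangle\le\frac43\cdot\frac1{2\pi}\int F^2\le\frac{16}3$. Hence $\langle v,Gv\rangle/\langle v,K^{-1}v\rangle\ge1+e^{-Ct}$. This is a Rayleigh quotient of $K^{1/2}GK^{1/2}$, which has the same norm as $G^{1/2}KG^{1/2}$. ∎

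We now build a profile that the iteration strictly raises. Either the lattice or the heterogeneity of the costs can provide the margin. Lowering a front by a constant to control its tails is a standard device [18].

**Lemma III.8. (Barrier)** There are $\epsilon'\in\{0,\epsilon\}$, a number $\delta\in[e^{-C\Lambda},1/100]$, and a sequence $b:\mathbb Z\to[-1.1,1.1]$ with the following properties. Let $T^0$ be the iteration on $\mathbb Z$ with coefficients $q^0_j=1-\epsilon'$ for $-2\sqrt t\le j<0$ and $q^0_j=1$ otherwise. Then

$$T^0(b)\ge b+\alpha\delta/2,\qquad|b_j+\delta-\operatorname{sign}j|\le Ce^{-c|j|/\sqrt t}.\tag{10}$$

*Proof.* We have $g'(\pm1)=1-2\alpha$. By Lemma III.6 and (3), there is a constant $M\ge2$ such that $(A\mathbf 1)_j\le1-\alpha$ outside the set $H=\{j:|j|\le M\sqrt t\}$. We first find $\tilde u$ and $\delta$ with

$$0\le\tilde u_j-u_j\le\tfrac1{100}e^{-c|j|/\sqrt t},\qquad T^0(\tilde u)\ge\tilde u+\delta\mathbf 1_H.\tag{11}$$

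*First construction: $\epsilon'=0$ and $\delta=e^{-Ct}$.* By Lemma III.7, the restriction of $A$ to some finite interval containing $H$ has a Perron eigenvalue $\rho\in[1+\delta_0,4/3]$, where $\delta_0=e^{-Ct}$. Extend its Perron eigenvector $\varphi$ by zero. Then $A\varphi\ge\rho\varphi$, with equality on the interval.

Let $E_j=e^{-\theta|j|/\sqrt t}$. By (3), we can fix a constant $\theta>0$ such that $\frac43\mathbb E\big(e^{\theta|S_t|/\sqrt t}-1\big)\le\alpha$. Then $AE\le E$ outside $H$. Normalize $\varphi$ so that $\max_j\varphi_j/E_j=1$. At an index attaining this maximum, $(AE)_j\ge(A\varphi)_j>E_j$. That index therefore lies in $H$, and $\varphi_j\ge e^{-\theta M}$ there.

By (3) and the eigenvalue equation, $\varphi_j\ge c\varphi_i/\sqrt t$ for $i,j\in H$ with $|i-j|\le\sqrt t$. A bounded number of such steps connects any two points of $H$. Hence $\varphi\ge e^{-Ct}$ on $H$.

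Put $\eta=\delta_0/100$ and $\tilde u=u+\eta\varphi$. Taylor's formula gives $g(\tilde u)\ge g(u)+\eta(1-5\eta)G\varphi$. Thus

$$T^0(\tilde u)\ge u+\eta(1-5\eta)\rho\varphi\ge\tilde u+\tfrac12\eta\delta_0\varphi,$$

which proves (11).

*Second construction: $\epsilon'=\epsilon$ and $\delta=c\epsilon$.* Take $\tilde u=u$. Then

$$T^0(u)-u=\alpha\epsilon\,K\big(|u|\,\mathbf 1_{[-2\sqrt t,0)}\big)\ge0.$$

We have $|u_j|\ge c$ for $j\le-\sqrt t$. By the central limit theorem, $\mathbb P(-2\sqrt t\le j+S_t\le-\sqrt t)\ge c$ for all $j\in H$, once $t$ is at least a constant $t_0\ge1$. This proves (11) for $t\ge t_0$.

Use the second construction if $t\ge t_0$ and $\Lambda<t$, in which case $\epsilon=e^{-\Lambda}$. Otherwise $t\le t_0\Lambda$, and we use the first. In both cases we may take $e^{-C\Lambda}\le\delta\le1/100$.

*Conclusion.* Let $b=\tilde u-\delta$. The segment from $b_j$ to $\tilde u_j$ lies within $1/100$ of $u_j$. On it, the derivative of the gradient step at site $j$ is at most $\min\{4/3,\,g'(u_j)+\alpha/2\}$. Therefore

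$$T^0(b)-b\ge\delta\mathbf 1_H+\delta-\delta\min\{4/3,\ A\mathbf 1+\alpha/2\}\ge\alpha\delta/2.$$

The decay estimate in (10) follows from (11) and Lemma III.6. ∎

We return to the ring and place a barrier at both ends of each arc in a partition.

**Theorem III.9. (Spurious minimizers)** There is $C_0\ge40$, depending only on $\alpha$ and $w$, with the following property. Partition the ring into arcs $J_1,\dots,J_R$, where $R\ge2$ and each arc has at least $C_0\sqrt t\,\Lambda$ nodes. Say that $x$ *has sign $\sigma\in\{\pm1\}$ on $J_r$* if $\sigma x_i\ge0.9$ for at least 90% of the nodes of $J_r$. Then there is $q\in[1-\epsilon,1]^n$ for which the following hold.

1. If $y_0\in[-1,1]^n$ and $\sigma y_0\ge2/3$ on $J_r$, then the limit of $x_k$ has sign $\sigma$ on $J_r$, whatever the other initial values are.
2. For each of the $2^R$ choices of signs on the arcs, some local minimizer has those signs.

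*Proof.* Let $\ell=\lceil C_2\sqrt t\,\Lambda\rceil$ and $C_0=40(C_2+1)$, where $C_2\ge2$ is a large constant. Each arc has at least $40\ell$ nodes. Since $\delta\ge e^{-C\Lambda}$, taking $C_2$ large makes any term $Ce^{-c\ell/\sqrt t}$ smaller than $\delta_1:=\alpha\delta/4$.

*Barriers on the ring.* Remove $\ell$ nodes from each end of $J_r$ to obtain an arc $I_r$. Let $s_r(i)$ be the distance from $i$ to the nearer end node of $I_r$, taken with a minus sign when $i\notin I_r$. Set $q_i=1-\epsilon'$ if $-2\sqrt t\le s_r(i)<0$ for some $r$, and $q_i=1$ otherwise. Define $b^r_i=b_{s_r(i)}$. By (10),

$$b^r_i\le-1\ \text{ if }s_r(i)\le-\ell/2,\qquad b^r_i\ge0.9\ \text{ if }s_r(i)\ge\ell.\tag{12}$$

The second case covers all but $4\ell$ nodes of $J_r$. So $\sigma x\ge b^r$ implies that $x$ has sign $\sigma$ on $J_r$.

We claim that

$$T(b^r)\ge b^r+\delta_1.\tag{13}$$

Let $Z_j=g(b_j)-\alpha(1-q^0_j)b_j$, so that $T^0(b)=KZ$. On $J_r$ we have $g_i(b^r_i)=Z_{s_r(i)}$. Outside $J_r$ we have $b^r_i<0$ and $q_i\le1=q^0_{s_r(i)}$, so $g_i(b_i^r)\ge Z_{s_r(i)}$. Hence $T(b^r)_i\ge\mathbb E\,Z_{s_r(i+S_t)}$.

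Suppose that $|S_t|\le\ell/8$. There are two cases.

- If $|s_r(i)|\le\ell/4$, then $s_r(i+S_t)=s_r(i)\pm S_t$, with a sign that depends only on $i$.
- Otherwise $s_r(i+S_t)$ and $s_r(i)+S_t$ have the same sign and absolute value at least $\ell/8$. By (10), the values of $Z$ at these points differ by at most $Ce^{-c\ell/\sqrt t}$.

The event $|S_t|>\ell/8$ is controlled by (3). Since $S_t$ is symmetric, we obtain $T(b^r)_i\ge T^0(b)_{s_r(i)}-Ce^{-c\ell/\sqrt t}$. Together with (10), this proves (13).

The largest entry $a>0$ of $b^r$ satisfies $a<g(a)$ by (13), so $b^r\le\mathbf 1$. Monotonicity gives $b^r\le T^k(\mathbf 1)\to x^\star$. Applying $T$ once more yields

$$x^\star\ge b^r+\delta_1.\tag{14}$$

*Proof of 1.* By oddness, assume $\sigma=1$. Let $x_k'$ be the iterates from $y_0'=\max\{y_0,2/3\}$, which agrees with $y_0$ on $J_r$. By Lemma III.1, $\|x_k'-x^\star\|\le\delta_1/2$ for some $k\le C\Lambda$, where $C$ does not depend on $C_2$. Entrywise,

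$$|x_k-x_k'|\le(4/3)^kK^{k+1}|y_0-y_0'|.$$

At nodes with $s_r(i)>-\ell/2$, the right side is by (3) at most

$$4\,(4/3)^k\exp\Big(-\frac{\ell^2}{8t(k+1)}\Big)\le\delta_1/2,$$

provided that $C_2$ is large. So $x_k\ge b^r$ at these nodes by (14), and at all other nodes by (12). By (13), this inequality persists at every later iteration. It passes to the limit, which exists by (F2).

*Proof of 2.* Given signs $\sigma_1,\dots,\sigma_R$, let

$$X=\{x\in[-2,2]^n:\ \sigma_rx\ge b^r\text{ for all }r\}.$$

This set is compact, and it is nonempty by the proof of the first part. By (13) and $g_i(2)<2$, the map $T$ sends $X$ into its interior. A minimizer of $\mathcal L_t(K^{-1}x)$ over $X$ is a fixed point by (F1). It therefore lies in the interior of $X$ and is a local minimizer. ∎

When $\epsilon=0$, the theorem involves no choice of costs, since all $q_i$ equal $1$. The number of local minimizers is then at least $\exp(cn/t^{3/2})$ whenever $t\le cn^{2/3}$.

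The two theorems match up to constants.

**Corollary III.10. (Threshold on consensus rounds)** Under Assumptions II.1 and II.2, let $\tau$ be as in (2).

1. If $t\ge\tau/c_0^2$, then for every $q\in[1-\epsilon,1]^n$, NEAR-DGD$^t$ converges to $x^\star$ or $-x^\star$ from almost every initial point.
2. If $t\le\tau/(3C_0)^2$, then for some $q\in[1-\epsilon,1]^n$ the function $\mathcal L_t$ has spurious local minimizers. Moreover, from a nonempty open set of initial points in $[-1,1]^n$, the limit $x^\infty$ satisfies $|\bar x^\infty|\le0.2$ and $f''(\bar x^\infty)<-n/2$.

*Proof.* Consider $\sqrt t\,\Lambda=\min\{t^{3/2},\sqrt t\log(1/\epsilon)\}$ as a function of real $t>0$. It equals $n$ at $t=\tau$. Multiplying $t$ by $a\ge1$ multiplies it by at least $\sqrt a$. The first claim thus follows from Theorem III.4.

In the second case $n\ge3C_0\sqrt t\,\Lambda\ge120$. Apply Theorem III.9 to two arcs with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ nodes, and initialize them in $(2/3,1)$ and $(-1,-2/3)$, respectively. The averages of $x^\infty$ over the two arcs lie in $[0.71,1]$ and $[-1,-0.71]$. Hence $|\bar x^\infty|\le0.145+1/n\le0.2$, and $f''(\bar x^\infty)\le n(0.12-2/3)<-n/2$. ∎

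## IV. Application to the Test Problem

The experiment in [1] uses a ring and the costs

$$f_i(z)=\tfrac12\langle z,Q^iz\rangle+\tfrac1{4n}z_I^4,\qquad z\in\mathbb R^p.$$

Here $Q^i$ is diagonal, $Q^i_{II}\in(-1,0)$, and the other diagonal entries lie in $(0,1)$. The steplength is $0.1$.

The coordinates evolve independently, and those other than $I$ contract to zero. Let $a=\max_i|Q^i_{II}|$ and substitute $z_I=\sqrt{na}\,s$. The remaining coordinate then follows our iteration, with $q_i=|Q^i_{II}|/a$ and steplength $0.1a$.

Corollary III.10 therefore applies to this family under four conditions: $a$ is fixed, the weights satisfy Assumption II.1, the $q_i$ lie in $[1-\epsilon,1]$ with $\epsilon\le1/3$, and the initial values satisfy $|z_I|\le\sqrt{na}$. Equal entries $Q^i_{II}$ give a threshold of order $n^{2/3}$, even if the other entries differ between nodes. A relative spread of $n^{-\gamma}$, for fixed $\gamma>0$, gives a worst-case threshold of order $n^2/\log^2n$. A constant spread gives order $n^2$.

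These statements concern the growth in $n$. They make no prediction for the particular random instance with $n=12$ simulated in [1].

## V. Conclusion

For quartic double wells on a ring, with fixed weights and steplength, we have determined the order of the number of consensus rounds that removes the spurious minimizers of NEAR-DGD$^t$. The spectral scale $n^2$ behind the guarantees of [1] is necessary under constant heterogeneity. For identical costs the correct scale is $n^{2/3}$, and (2) gives the transition between the two.

Two questions remain. First, below the threshold we prove failure with positive probability under uniform initialization, but we do not determine how large that probability is. Second, for $n^{2/3}\ll t\ll n^2$, the slow motion of interfaces in the continuum [19] suggests that convergence can take exponentially many iterations in $n/\sqrt t$. We have not proved this, and the value of $t$ that minimizes total cost may be larger than the threshold found here.

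## References

[1] C. Iakovidou and E. Wei, "On the convergence of NEAR-DGD for nonconvex optimization with second order guarantees," arXiv:2103.14233, 2021.

[2] A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, "Balancing communication and computation in distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[5] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, vol. 30, 2020.

[6] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

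[7] S. Ren, N. Michelusi, and E. G. Larsson, "Budget-constrained multi-consensus decentralized gradient descent," arXiv:2610.08508, 2026.

[8] J. P. Keener, "Propagation and its failure in coupled systems of discrete excitable cells," *SIAM J. Appl. Math.*, vol. 47, 1987.

[9] N. Berglund, B. Fernandez, and B. Gentz, "Metastability in interacting nonlinear stochastic differential equations II: Large-$N$ behaviour," *Nonlinearity*, vol. 20, 2007.

[10] R. G. Casten and C. J. Holland, "Instability results for reaction diffusion equations with Neumann boundary conditions," *J. Differential Equations*, vol. 27, 1978.

[11] H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations," *Publ. Res. Inst. Math. Sci.*, vol. 15, 1979.

[12] S. H. Hassani, N. Macris, and R. Urbanke, "Chains of mean field models," arXiv:1105.0807, 2011.

[13] M. Jenkinson and M. I. Weinstein, "Discrete solitary waves in systems with nonlocal interactions and the Peierls–Nabarro barrier," arXiv:1601.04598, 2016.

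[14] J. M. Speight, "A discrete $\phi^4$ system without Peierls–Nabarro barrier," arXiv:patt-sol/9703005, 1997.

[15] H. J. Hupkes, D. Pelinovsky, and B. Sandstede, "Propagation failure in the discrete Nagumo equation," *Proc. Amer. Math. Soc.*, vol. 139, 2011.

[16] V. G. Gelfreich, "A proof of the exponentially small transversality of the separatrices for the standard map," *Comm. Math. Phys.*, vol. 201, 1999.

[17] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," in *Proc. IEEE MILCOM*, 1991.

[18] P. C. Fife and J. B. McLeod, "The approach of solutions of nonlinear diffusion equations to travelling front solutions," *Arch. Ration. Mech. Anal.*, vol. 65, 1977.

[19] J. Carr and R. L. Pego, "Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$," *Comm. Pure Appl. Math.*, vol. 42, 1989.
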